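# A VOLUME PROOF OF PROBABILITY-ONE HOMOTOPY CONVERGENCE FOR NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Billups–Watson convergence theorem for smoothing homotopies, in corrected form. Under a sign condition on a sphere and a bound on the smoothing error, the theorem provides a regular zero curve leading to a solution from almost every starting point in a ball. The proof uses neither Sard's theorem nor the classification of one-dimensional manifolds. Instead, the zero curves are swept out by an injective map with Jacobian determinant one, so almost all of them must arrive in finite time. Two corrections to the original statement are needed, as counterexamples show. The smoothing error must be measured in the Euclidean norm, or else the ball of starting points must shrink. Also, finite arc length at a strongly regular solution requires some control of the derivatives of the smoother. The condition used here holds for both explicit smoothers considered by Billups and Watson.

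**Key words.** nonsmooth equations, homotopy methods, smoothing, volume-preserving flows, complementarity problems.

**AMS subject classifications.** 65H10, 65H20, 90C33

## 1. Introduction

A probability-one homotopy method solves $F(x)=0$ by following a curve from a randomly chosen point $a$. Its reliability rests on the fact that, for almost every $a$, the curve meets no singularity and does not stop short of a solution. Billups and Watson [2] state this for nonsmooth $F$ in their main convergence theorem [2, Theorem 3.3], which extends a result of Watson [15] for $C^2$ functions. They deduce it from two results quoted from Billups, Speight, and Watson [1].

The established proof of such theorems is that of Chow, Mallet-Paret, and Yorke [3]. A parametrized Sard theorem makes the zero set a one-dimensional manifold for almost every $a$. The classification of such manifolds then lists the possible shapes of the curve, and all but one are excluded. The same scheme appears in recent work, for example that of Musin [12]. Its deepest ingredient is Sard's theorem [13] for $C^2$ maps from dimension $n+1$ to dimension $n$, a borderline case that fails for $C^1$ maps.

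This paper replaces that machinery by one determinant identity. The homotopy equation is solved for $a$, and the level sets of the resulting function are traversed by a differential equation. The map from (time, starting point) to position is injective and has Jacobian determinant one. Hence the integral of the travel time over the starting points is a volume, which is finite. The same change of variables bounds the arc length. The tools are the basic theory of ordinary differential equations, change of variables, and, for the arc length only, Clarke's inverse function theorem.

The ingredients have their own history. Following the preimage of a point is the idea of Hirsch [8] and of Kellogg, Li, and Yorke [10]. The tangent field of signed minors is the "basic differential equation" of Garcia and Zangwill [6]; see also Garcia and Gould [5]. The finite volume argument is the one behind Poincaré recurrence, and the determinant identity is an instance of the flux formula for incompressible flows (see Karrasch [9]). Steinerberger [14] bounds lengths of planar flow lines by a related integration. Volume arguments also prove Brouwer's theorem, as in Milnor [11], though without producing a path. The contribution here is to combine these ideas into a proof of the probability-one theorem. No earlier proof along these lines is known to the author.

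Section 2 collects definitions and the standard facts used. Section 3 states the theorem, compares it with the printed version, and proves it. Section 4 treats mixed complementarity problems. Section 5 gives the counterexamples to the printed version, and Section 6 contains closing remarks.

## 2. Background

### 2.1. Notation

The Euclidean norm and its operator norm are written $\|\cdot\|$, and $e=(1,\dots,1)^T$. The Jacobian matrix of a map $A$ is $\nabla A$. Points of $\mathbb R^{n+1}$ are written $(\lambda,x)$. Volume and "almost every" refer to Lebesgue measure.

### 2.2. Nonsmooth equations and smoothers

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. A *$C^2$-smoother* for $F$ is a family $F^\nu$, $\nu\ge0$, with $F^0=F$, such that $F^\nu(x)$ is continuous in $(x,\nu)$ and is $C^2$ in $(x,\nu)$ for $\nu>0$.

The function $F$ is *strongly regular* at $\bar x$ if it is Lipschitz near $\bar x$ and its Clarke generalized Jacobian at $\bar x$ contains only nonsingular matrices. In that case $F$ has a Lipschitz local inverse [4]. So at a strongly regular zero $\bar x$ there are $C,\sigma>0$ with

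$$\|x-\bar x\|\le C\|F(x)\|\quad\text{for }\|x-\bar x\|\le\sigma. \tag{2.1}$$

Such zeros are isolated, and hence there are at most countably many.

### 2.3. Flows and volume

Let $V$ be a $C^1$ vector field on an open set $\Omega\subset\mathbb R^m$. Three textbook facts are needed. For the first two, see [7, Chapters II and V].

**(F1)** Each initial point determines a unique maximal solution of $\dot y=V(y)$. As a function of time and initial point, the solution is $C^1$ and has an open domain. By uniqueness, a solution that meets a zero of $V$ is constant, and a solution that takes a value twice is periodic.

**(F2)** If a maximal solution ends at a finite time $T$, then for each compact subset of $\Omega$ it lies outside that subset at all times sufficiently near $T$.

**(F3)** Let $D\subset\mathbb R^m$ be open, and let $Y:D\to\mathbb R^m$ be injective and $C^1$ with $\det\nabla Y=1$. Then $Y(D)$ is open, and $\int_{Y(D)}f=\int_D f\circ Y$ for every Borel function $f\ge0$.

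## 3. The convergence theorem

### 3.1. The homotopy map

From now on, $F$ is continuous and $F^\nu$ is a $C^2$-smoother for $F$. The function $\mu$ is continuous and decreasing on $[0,1]$, is positive and $C^2$ on $[0,1)$, and has $\mu(1)=0$. Put $H(\lambda,x):=F^{\mu(\lambda)}(x)$ and

$$\rho_a(\lambda,x):=\lambda H(\lambda,x)+(1-\lambda)(x-a). \tag{3.1}$$

Let $Z_a$ be the zero set of $\rho_a$ in $[0,1)\times\mathbb R^n$, and let $\gamma_a$ be the connected component of $Z_a$ through $(0,a)$.

Call $\gamma_a$ a *regular path* if

1. it is the image of an injective $C^2$ curve $(\lambda(t),x(t))$, $0\le t<T$, with nonzero velocity, which starts at $(0,a)$ and has $\lambda(t)\to1$ as $t\uparrow T$;
2. $\nabla\rho_a$ has rank $n$ along it; and
3. it has a neighborhood containing no other points of $Z_a$.

It *reaches* $\bar x$ if $(1,\bar x)$ lies in its closure. Passing to the limit in (3.1) then gives $F(\bar x)=0$.

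The following assumption is used only for the arc length.

**Assumption 3.1.** *For each compact $K\subset\mathbb R^n$ there are a constant $C$ and an integrable function $g$ on $(0,1)$ such that $\|\nabla_xH\|\le C$ and $\|\partial_\lambda H\|\le g(\lambda)$ on $(0,1)\times K$.*

Since $\mu'$ is integrable, this holds whenever $F^\nu(x)$ is locally Lipschitz on $\mathbb R^n\times[0,\infty)$. In particular, it holds when $F$ is $C^2$ and $F^\nu=F$. Section 4 verifies it for both explicit smoothers in [2].

**Theorem 3.2.** *Let $B$ be the closed ball of radius $r>0$ about $\tilde x$, and suppose that*

$$(x-\tilde x)^TF(x)\ge0\quad\text{for }x\in\partial B. \tag{3.2}$$

*(a) $F$ has a zero in $B$.*

*(b) Suppose also that, for some $M\in[0,r)$,*

$$\|H(\lambda,x)-F(x)\|\le\frac{1-\lambda}{\lambda}M\quad\text{on }(0,1)\times B. \tag{3.3}$$

*Then for almost every $a$ with $\|a-\tilde x\|<r-M$, the set $\gamma_a$ is a regular path in $[0,1)\times B$ and reaches a zero of $F$.*

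*(c) If (3.3) and Assumption 3.1 both hold, then for almost every such $a$, the path $\gamma_a$ has finite arc length whenever it reaches a strongly regular zero.*

This is Theorem 3.3 of [2], with the following changes.

- The inequality corresponding to (3.3) is printed in [2] as a strict inequality on $0<\lambda\le1$, which cannot hold at $\lambda=1$. It is read here on $0<\lambda<1$.
- In [2] the smoothing error is bounded in the maximum norm, while the balls are Euclidean. Under that hypothesis, Theorem 3.2 gives the radius $r-\sqrt n\,M$. Example 5.1 shows that no larger radius is valid in general.
- Assumption 3.1 does not appear in [2]. Example 5.2 shows that (c) becomes false if either of its two bounds is omitted.

The remaining hypotheses are implied by those of [2].

### 3.2. Following the zero curve

Extend $\mu$ to a positive $C^2$ function on some interval $(-\varepsilon,1)$, for instance by its quadratic Taylor polynomial at $0$. On $\Omega:=(-\varepsilon,1)\times\mathbb R^n$ define the $C^2$ map

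$$A(\lambda,x):=x+\frac{\lambda}{1-\lambda}H(\lambda,x).$$

Then $\rho_a=(1-\lambda)(A-a)$. The zeros of $\rho_a$ are therefore the points where $A=a$, and at those points

$$\nabla\rho_a=(1-\lambda)\nabla A. \tag{3.4}$$

Let $V$ be the vector of signed $n\times n$ minors of $\nabla A$, defined by

$$w^TV=\det\begin{pmatrix}w^T\\ \nabla A\end{pmatrix}\quad\text{for all }w\in\mathbb R^{n+1}. \tag{3.5}$$

This is a $C^1$ vector field on $\Omega$, and it is nonzero exactly where $\nabla A$ has rank $n$. Taking $w^T$ to be a row of $\nabla A$ shows that $(\nabla A)V=0$. Since $A(0,x)=x$, the $\lambda$-component of $V$ equals $1$ on the hyperplane $\lambda=0$.

Let $Y(t,a)=(\lambda(t,a),x(t,a))$ be the maximal solution of

$$\dot y=V(y),\qquad y(0)=(0,a).$$

Write $D\subset\mathbb R\times\mathbb R^n$ for the open domain of $Y$, and $T(a)\in(0,\infty]$ for the time at which the solution ends.

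**Lemma 3.3.** *On $D$, $A(Y(t,a))=a$, $V(Y(t,a))\ne0$, and $\lambda(t,a)$ has the sign of $t$. Moreover, $Y$ is injective and $\det\nabla Y=1$.*

*Proof.* Since $(\nabla A)V=0$, the map $A$ keeps its initial value $a$ along the solution. Since $V(0,a)\neq0$, the solution never meets a zero of $V$. Wherever $\lambda=0$, its time derivative is $1$. Two consecutive zeros cannot both be upward crossings, so $t=0$ is the only zero, and $\lambda$ has the sign of $t$.

If $Y(t,a)=Y(t',a')$, then applying $A$ gives $a=a'$. If $t\ne t'$, the solution is periodic and $\lambda$ has a second zero, which is impossible. Thus $Y$ is injective.

Finally, $\partial_tY=V$ and $A(Y(t,a))=a$ give

$$\begin{pmatrix}V^T\\ \nabla A\end{pmatrix}\nabla Y=\begin{pmatrix}\|V\|^2&*\\0&I\end{pmatrix}.$$

By (3.5), the first factor has determinant $\|V\|^2\ne0$. So does the right side, and hence $\det\nabla Y=1$. □

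**Proposition 3.4.** *Let $K\subset\mathbb R^n$ be compact, and let $P\subset K$ be a Borel set such that $\gamma_a\subset[0,1)\times K$ for all $a\in P$. Then for almost every $a\in P$, the set $\gamma_a$ is a regular path, parametrized by $Y(\cdot,a)$ on $[0,T(a))$, and it reaches a zero of $F$ in $K$.*

*Proof.* The trajectory $\Gamma_a:=\{Y(t,a)\mid 0\le t<T(a)\}$ is connected and lies in $Z_a$ by Lemma 3.3, so $\Gamma_a\subset\gamma_a$. Hence $S:=\bigcup_{a\in P}\Gamma_a$ lies in $[0,1)\times K$. By (F3) and Tonelli's theorem,

$$\int_PT(a)\,da=\operatorname{vol}_{n+1}(S)\le\operatorname{vol}_n(K)<\infty. \tag{3.6}$$

So $T(a)$ is finite for almost every $a\in P$. Fix such an $a$. By (F2), the solution eventually stays outside each compact set $[0,1-\delta]\times K$, $\delta>0$. That is, $\lambda(t,a)\to1$ as $t\uparrow T(a)$.

It follows that $\Gamma_a$ is closed in $Z_a$. It is also open in $Z_a$, because $\Gamma_a=Z_a\cap Y(D)$ by Lemma 3.3. Therefore $\Gamma_a=\gamma_a$, and the open set $Y(D)$ contains no other points of $Z_a$. The parametrization is injective and has the nonzero $C^1$ velocity $V(Y)$. By (3.4), $\nabla\rho_a$ has rank $n$ along it. Since $K$ is compact, $\gamma_a$ reaches some point of $K$. □

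### 3.3. The end of the curve

Near $\lambda=1$ the speed $\|V\|$ carries a factor $(1-\lambda)^{-n}$. Near a strongly regular zero, however, the curves lie in a cone whose cross sections have volume $O((1-\lambda)^n)$. These two factors cancel.

**Proposition 3.5.** *In the setting of Proposition 3.4, suppose that Assumption 3.1 holds and that $\|H-F\|\le C(1-\lambda)$ on $[\frac12,1)\times K$ for some $C$. Then for almost every $a\in P$, the path $\gamma_a$ has finite arc length whenever it reaches a strongly regular zero.*

*Proof.* There are at most countably many strongly regular zeros, so it suffices to treat one of them, $\bar x$. Take $\sigma$ from (2.1) and set

$$N:=\{(\lambda,x)\in S\mid \lambda\ge\tfrac12,\ \|x-\bar x\|\le\sigma\}.$$

The constants below do not depend on $a$, $\lambda$, or $x$.

Each point of $N$ satisfies $\lambda H=(1-\lambda)(a-x)$ with $a,x\in K$. Thus $H$, and therefore $F$, is $O(1-\lambda)$ on $N$. By (2.1),

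$$\|x-\bar x\|\le C_1(1-\lambda)\quad\text{on }N. \tag{3.7}$$

Next consider the matrix

$$\nabla\rho_a=\big(\,H+\lambda\,\partial_\lambda H-(x-a),\ \ \lambda\nabla_xH+(1-\lambda)I\,\big).$$

Its first column is $O(1+g(\lambda))$, and its other columns are bounded. So (3.4) gives $\|V\|\le C_2(1+g(\lambda))(1-\lambda)^{-n}$ on $N$. Since $\|V\|$ is the speed of $Y(\cdot,a)$, (F3) and (3.7) yield

$$\int_P\operatorname{length}(\Gamma_a\cap N)\,da=\int_N\|V\|\le C_3\int_{1/2}^1(1+g(\lambda))\,d\lambda<\infty.$$

Thus, for almost every $a\in P$, the set $\gamma_a=\Gamma_a$ is a regular path whose part in $N$ has finite length.

Suppose such a path reaches $\bar x$. From some time on, $\lambda\ge\frac12$ and $C_1(1-\lambda)<\sigma$, so (3.7) prevents $x$ from meeting the sphere $\|x-\bar x\|=\sigma$. Since $x$ is inside that sphere at arbitrarily late times, a final segment of the path lies in $N$. The rest is a compact $C^1$ arc, which has finite length. □

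### 3.4. Proof of Theorem 3.2

Let $P:=\{a\mid\|a-\tilde x\|<r-M\}$. If $(\lambda,x)\in Z_a$ and $x\in\partial B$, then $a=A(\lambda,x)$, so (3.2) and (3.3) give

$$r\|a-\tilde x\|\ge(x-\tilde x)^T(a-\tilde x)=r^2+\frac{\lambda}{1-\lambda}(x-\tilde x)^TH(\lambda,x)\ge r^2-rM.$$

This is impossible for $a\in P$. For those $a$, the connected set $\gamma_a$ therefore stays in $[0,1)\times B$. Propositions 3.4 and 3.5, with $K=B$, give (b) and (c).

When (3.3) holds, (a) follows from (b). In general, fix $\nu>0$ and put $\delta_\nu:=\max_B\|F^\nu-F\|$. The $C^2$ function $F^\nu(x)+\delta_\nu(x-\tilde x)/r$ satisfies (3.2) and is its own smoother with $M=0$. By (b) it vanishes at a point of $B$, and there $\|F\|\le2\delta_\nu$. Since $\delta_\nu\to0$ as $\nu\downarrow0$, the minimum of $\|F\|$ on $B$ is zero. □

## 4. Mixed complementarity problems

The same two propositions apply on a box. Let $G:\mathbb R^n\to\mathbb R^n$ be $C^2$, let $-\infty\le l_i<u_i\le\infty$, and let $\mathbb B:=\{x\in\mathbb R^n\mid l\le x\le u\}$. The mixed complementarity problem (MCP) asks for $x$ with

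$$\min\big(x_i-l_i,\ \max(x_i-u_i,G_i(x))\big)=0\quad\text{for all }i.$$

Let $\phi_0(\alpha,\beta)$ be a continuous function with the same sign as $\min(\alpha,\beta)$, and let $\phi_\nu$ be a $C^2$-smoother for it. Following [2], set

$$F_i^\nu(x):=\phi_\nu\big(x_i-l_i,\ -\phi_\nu(u_i-x_i,-G_i(x))\big). \tag{4.1}$$

Infinite bounds are interpreted as limits, which are assumed to exist and to yield a $C^2$-smoother. Comparing signs shows that the zeros of $F:=F^0$ are the solutions of the MCP.

The two explicit choices in [2], the second due to Kanzow, are

$$\phi^{BW}_\nu=\alpha+\beta-\sqrt{\alpha^2+\beta^2+\nu^2},\qquad \phi^K_\nu=\alpha+\beta-\sqrt{\alpha^2+\beta^2+2\nu}.$$

Their partial derivatives in $\alpha$ and $\beta$ lie in $[0,2]$, so $\nabla_xH$ is bounded for bounded $x$. The chain rule also bounds $|\partial_\nu F_i^\nu|$ by $3$ and by $3(2\nu)^{-1/2}$, respectively. Both $|\mu'|$ and $|\mu'|\mu^{-1/2}$ are integrable because $\mu$ is monotone. Thus Assumption 3.1 holds for both choices.

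Feasibility of the path depends on two inequalities, required for all $\nu>0$ with fixed constants $c,p>0$:

$$\phi_\nu(0,\beta)\le0\ \text{ for all }\beta,\qquad \phi_\nu(\alpha,\beta)>-\frac{c\nu^p}{\alpha}\ \text{ for }\alpha>0,\ \beta\ge0. \tag{4.2}$$

These follow from the hypotheses of [2, Theorem 4.3]. For $\phi^{BW}$ they hold with $c=\frac12$ and $p=2$, as is seen by squaring $\alpha+\beta+\nu^2/(2\alpha)$. The next theorem therefore contains Theorems 4.1 and 4.3 of [2]. Its proof is their sign argument, restricted to the faces of the box.

**Theorem 4.1.** *Assume (4.2). Let $a\in\operatorname{int}\mathbb B$ satisfy*

$$c\,\mu(\lambda)^p\le\frac{1-\lambda}{\lambda}(u_i-a_i)(u_i-l_i),\qquad 0<\lambda<1, \tag{4.3}$$

*for each $i$ with both bounds finite. Then $\gamma_a\subset[0,1)\times\operatorname{int}\mathbb B$.*

*Proof.* By connectedness, it suffices to show that $A(\lambda,x)\neq a$ for $x\in\partial\mathbb B$. This is clear at $\lambda=0$, so let $0<\lambda<1$.

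If $x_i=l_i$, then $H_i\le0$, and so $A_i\le l_i<a_i$.

If $x_i=u_i$, the second argument of the outer $\phi_\nu$ in (4.1) is nonnegative. For finite $l_i$, (4.2) gives $H_i>-c\mu^p/(u_i-l_i)$, and then $A_i>a_i$ by (4.3). For $l_i=-\infty$, letting $\alpha\to\infty$ in (4.2) gives $H_i\ge0$, so $A_i\ge u_i>a_i$. □

**Corollary 4.2.** *Assume (4.2), and let all bounds be finite. For almost every $a\in\operatorname{int}\mathbb B$ satisfying (4.3), the set $\gamma_a$ is a regular path in $[0,1)\times\operatorname{int}\mathbb B$ and reaches a solution of the MCP. If $\phi_\nu=\phi_\nu^{BW}$ and $\mu(\lambda)=O(1-\lambda)$, then for almost every such $a$ the path has finite arc length whenever it reaches a strongly regular zero of $F$.*

*Proof.* The admissible points $a$ form a relatively closed subset $P$ of $\operatorname{int}\mathbb B$. By Theorem 4.1, Proposition 3.4 applies with $K=\mathbb B$. For $\phi^{BW}$, Assumption 3.1 holds and $\|H-F\|\le3\sqrt n\,\mu(\lambda)$, so Proposition 3.5 gives the last assertion. □

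For $\phi^{BW}$, condition (4.3) holds when $\mu(\lambda)=\kappa(1-\lambda)\min_i(u_i-l_i)$ and $u_i-a_i\ge\kappa^2(u_i-l_i)/2$ for all $i$. Hence Corollary 4.2 of [2] follows in full, including its arc length assertion, with no added hypothesis. Corollary 4.4 of [2] also follows, apart from its arc length assertion for general smoothers, which is not claimed here.

## 5. Testing the hypotheses

Theorem 3.3 of [2] assumes that $F$ is Lipschitz and satisfies (3.2), that $\mu$ is $C^2$ on $[0,1]$, and that

$$\|F^\nu(x)-F(x)\|_\infty\le\eta(\nu),\qquad \eta(\mu(\lambda))<\frac{1-\lambda}{\lambda}M.$$

Here $0<M<r$, and $\eta$ is nondecreasing with limit $0$ at $0$. Both examples below meet all these conditions for $0<\lambda<1$, with $\tilde x=0$ and $\eta(\nu)=\nu$.

**Example 5.1 (the radius).** Take $r=1$, $0<M<1$, $\delta>0$, and

$$F(x)=\frac{2x}{1+\|x\|^2}-x,\qquad F^\nu=F-\nu e,\qquad \mu(\lambda)=\frac{M(1-\lambda)}{\lambda+\delta}.$$

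The function $F$ is Lipschitz and vanishes on the unit sphere. With $M':=M/(1+2\delta)$,

$$A(\tfrac12,x)=\frac{2x}{1+\|x\|^2}-M'e.$$

The first term has norm at most $1$. So if $\|a+M'e\|>1$, then $\rho_a$ has no zero with $\lambda=\frac12$, and $\gamma_a$ cannot approach $\lambda=1$.

Given $R>\max(0,1-\sqrt n\,M)$, choose $s$ strictly between these two numbers. For small $\delta$, the inequality $\|a+M'e\|>1$ holds on a neighborhood of $a=se/\sqrt n$. The conclusion of (b) therefore fails on an open subset of the ball of radius $R$. When $n\ge2$, this includes the printed radius $R=1-M$.

**Example 5.2 (the arc length).** Take $n=1$, $r=4$, $M=1$, and $F(x)=x$, whose only zero is strongly regular. Let $\mu(\lambda)=1-\lambda$ and $F^\nu(x)=x-\nu h(x,\nu)$, where $|h|\le1$ and $h$ is smooth for $\nu>0$. With $\nu=1-\lambda$, the equation $\rho_a=0$ becomes

$$x=\nu\big(a+\lambda h(x,\nu)\big).$$

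Put $s_k:=1/((k+\frac12)\pi)$ for $k\ge1$, and note that $\sum s_k=\infty$.

(i) Let $h=\sin(1/\nu)$, so that $\nabla_xH=1$. Then $\gamma_a$ is a graph over $\lambda$. At $\nu=s_k$, the affine function $x-a\nu$ takes the value $(-1)^ks_k(1-s_k)$. It has unbounded variation along $\gamma_a$, so $\gamma_a$ has infinite length for every $a$.

(ii) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$, and equal to $1$ on $[1,\infty)$. Let $h=\chi(x/\nu)\sin(1/x)$, with $h=0$ at $x=0$. Now $\partial_\lambda H$ is bounded, because $\chi(s)-s\chi'(s)$ is bounded. For $2<a<3$, every zero has $x/\nu>1$, so $h=\sin(1/x)$ there. A regular path from $(0,a)$ to $(1,0)$ visits the values $x=s_k$ in order. At those points $\lambda>\frac12$ and

$$x-a\nu=\frac{(-1)^k\lambda s_k}{a+(-1)^k\lambda}.$$

These numbers alternate in sign and have magnitude at least $s_k/8$. The length is again infinite.

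## 6. Conclusions

For the homotopy (3.1), probability-one convergence follows from confinement of the curves and the identity $\det\nabla Y=1$. Full rank holds along every trajectory, by uniqueness for differential equations. Among starting points with uniformly confined curves, only those with infinite travel time can fail to lead to a solution, and (3.6) shows that they form a null set. Integrating the speed in place of the constant $1$ gives finite arc length at strongly regular zeros, under the derivative and error bounds of Proposition 3.5.

The argument uses the fact that (3.1) can be solved for $a$, and it concerns only the component $\gamma_a$. Unlike Sard's theorem, it gives no information about the other components of the zero set, but the convergence theorem needs none.

## References

Statements and numbering from [2] follow its preprint version. The paper [1] is cited as it is quoted in [2].

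[1] S. C. Billups, A. L. Speight, and L. T. Watson, *Nonmonotone path following methods for nonsmooth equations and complementarity problems*, in Complementarity: Applications, Algorithms and Extensions, M. C. Ferris, O. L. Mangasarian, and J.-S. Pang, eds., Kluwer, 2001.

[2] S. C. Billups and L. T. Watson, *A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems*, SIAM Journal on Optimization, 12 (2002), pp. 606–626.

[3] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, *Finding zeros of maps: homotopy methods that are constructive with probability one*, Mathematics of Computation, 32 (1978), pp. 887–899.

[4] F. H. Clarke, *On the inverse function theorem*, Pacific Journal of Mathematics, 64 (1976), pp. 97–102.

[5] C. B. Garcia and F. J. Gould, *A theorem on homotopy paths*, Mathematics of Operations Research, 3 (1978), pp. 282–289.

[6] C. B. Garcia and W. I. Zangwill, *Pathways to Solutions, Fixed Points, and Equilibria*, Prentice-Hall, 1981.

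[7] P. Hartman, *Ordinary Differential Equations*, Wiley, 1964.

[8] M. W. Hirsch, *A proof of the nonretractibility of a cell onto its boundary*, Proceedings of the American Mathematical Society, 14 (1963), pp. 364–365.

[9] D. Karrasch, *Lagrangian transport through surfaces in volume-preserving flows*, arXiv:1501.07804, 2015.

[10] R. B. Kellogg, T. Y. Li, and J. Yorke, *A constructive proof of the Brouwer fixed-point theorem and computational results*, SIAM Journal on Numerical Analysis, 13 (1976), pp. 473–483.

[11] J. Milnor, *Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem*, American Mathematical Monthly, 85 (1978), pp. 521–524.

[12] O. R. Musin, *Finding solutions with the Borsuk–Ulam theorem*, arXiv:2610.39092, 2026.

[13] A. Sard, *The measure of the critical values of differentiable maps*, Bulletin of the American Mathematical Society, 48 (1942), pp. 883–890.

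[14] S. Steinerberger, *Fast escape in incompressible vector fields*, arXiv:1605.02400, 2016.

[15] L. T. Watson, *Solving the nonlinear complementarity problem by a homotopy method*, SIAM Journal on Control and Optimization, 17 (1979), pp. 36–46.
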